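\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\bf Pointwise and Uniform Minimax Exponents for Generalized Additive Conditional Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study pointwise and uniform estimation of a conditional quantile of the form $G(q_1(x_1)+\dots+q_d(x_d))$ on the unit cube. The unknown link has H\"older smoothness $\gamma>1$ and need not be monotone, and the components have smoothness $p>1$. The data come from a stationary, absolutely regular process with regular densities and sufficiently fast polynomial mixing. Up to an arbitrarily small power of $n$, the minimax rate in the interior is $n^{-1/(2+D)}$, where $D=\max\{1/p,(p+1)/(p\gamma)\}$ if $d=2$, and $D=\max\{1/p,d/(2\gamma)\}$ if $d\ge3$ and $p\ge2+2/(d-2)$. In the latter case, with $\gamma=p$, the model therefore halves the dimension. The same exponents hold for sums of $N$ such functions, and for $N\ge2^{d-2}$ we find the exponent for all $p,\gamma>1$. We also find it on the closed cube, for all $N$ and all $p,\gamma>1$. For $N=1$, an interior exponent free of $d$ is attainable if two components have derivatives bounded away from zero, but not if only one has. The main tool is a reproducing formula for sums of functions that are smooth along different curved surfaces.
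\end{abstract}

\section{Introduction}
Let $Y$ be a real response and let $X$ be a covariate vector with values in $\cX=[0,1]^d$, $d\ge2$. For a fixed $\alpha\in(0,1)$, denote by $q(x)$ the $\alpha$th quantile of $Y$ given $X=x$. We observe $n$ consecutive values $(X_i,Y_i)$ of a strictly stationary, absolutely regular process whose marginal law is that of $(X,Y)$. The generalized additive model states that
\begin{equation}\label{model}
q(x)=G\Big(\sum_{u=1}^d q_u(x_u)\Big),
\end{equation}
where the link $G$ and the components $q_u$ are unknown. Its purpose is to avoid the curse of dimensionality.

For integrated loss this purpose is achieved. Horowitz and Mammen (2007) obtain the one-dimensional $L_2$ rate for means and quantiles, with no assumption on $G$ and the $q_u$ other than smoothness; see also Baraud and Birg\'e (2014) and Schmidt-Hieber (2020). A quantile, however, is usually wanted at a given $x$. Horowitz (2001) and Horowitz and Mammen (2011) give pointwise results for conditional means. Cheng and De Gooijer (2023), whose paper is our starting point, give pointwise and uniform one-dimensional rates for the components and the link in \eqref{model} under absolute regularity. They require more than $d+1$ derivatives. They also require that $q_1'$, $q_2'$, certain averages of $G'$ and the density of the index do not vanish. This leaves open how much the model itself contributes.

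Let $\gamma$ be the smoothness of the link and $p$ that of the components. For $d=2$, Horowitz and Mammen (2007, Section 2) note that, up to a logarithm, the sup-norm rate cannot be faster than $n^{-\gamma/(2\gamma+1+1/p)}$. This follows from a construction of Juditsky, Lepski and Tsybakov (2009), whose paper is the closest to ours. They treat $G\circ f$ for an unrestricted smooth $f$ in Gaussian white noise, with upper bounds for $p,\gamma\le2$. For linear indices, see Goldenshluger and Lepski (2009) and Serdyukova (2026). We know of no matching pointwise or uniform bounds for \eqref{model} under smoothness assumptions alone.

In this paper we obtain such bounds, up to a factor $n^\eta$ with $\eta>0$ arbitrary. For $\gamma=p>1$, write the minimax rate as $n^{-p/(2p+d^*)}$. Under the density and mixing conditions of Section \ref{sec:int}, the effective dimension $d^*$ is as follows.
\begin{center}
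\begin{tabular}{llll}
\toprule
Region & Further assumption & Range & $d^*$\\
\midrule
closed cube & none & $d\ge2$ & $d$\\
interior & none & $d=2$ & $1+1/p$\\
interior & none & $d\ge3$, $p\ge2+2/(d-2)$ & $d/2$\\
interior & $|q_1'|\ge c$ & $d\ge5$, $p\ge7$ & $(d+1)p/(4p-2)$\\
interior & $|q_1'|,|q_2'|\ge c$ & $d\ge2$ & bounded in $d$\\
\bottomrule
\end{tabular}
\end{center}
The second and third lines cover every $p>d+1$. The theorems allow $\gamma\ne p$. Except for the last line, they also cover sums of functions of the form \eqref{model}, which are two-layer networks in the sense of Horowitz and Mammen (2007). A range of small $p$ remains open; it is described in Remark \ref{rem:gap}.

The difficulty lies in the upper bounds. One wants to average the data along a level set of the index, but that set is unknown and may be impossible to estimate. One must therefore compare two candidates whose level sets differ. The method of Goldenshluger and Lepski (2009) does this when the two smoothing operators commute, as they do for flat level sets. Our exponents require curved level sets, which may be tangent to each other or shrink to a point. We replace commutation by an induction on commutators, modelled on the PET induction of ergodic theory (Bergelson, 1987; Leibman, 1998). Degenerate level sets are handled by a second induction on a slowly varying scale, a device familiar from Fefferman and Phong (1978). Additivity enters through a decomposition of the type introduced by Smolyak (1963).

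Section \ref{sec:meth} defines the function classes and the estimator. Section \ref{sec:int} contains the results for the interior, and Section \ref{sec:bd} those for the closed cube. Section \ref{sec:two} treats the case of two monotone components, and Section \ref{sec:con} concludes. All proofs are in Appendices A--D.

We write $|S|$ for Lebesgue measure, $\langle F\rangle_S=|S|^{-1}\int_SF$, $\|F\|_S=\sup_S|F|$ and $\cX_a=[a,1-a]^d$. The ball with centre $x$ and radius $\rho$ is $\bB(x,\rho)$, and $\nabla^m$ stands for any partial derivative of order $m$. The coefficient $\beta_l$ of absolute regularity is the total variation distance between the joint law of $\{(X_i,Y_i)\}_{i\le0}$ and $\{(X_i,Y_i)\}_{i\ge l}$ and the product of their laws. Positive constants $c,C$ may change from line to line.

\section{Methodology}\label{sec:meth}
\subsection{Preamble}
Fix $p,\gamma>1$, an integer $N\ge1$ and a constant $B\ge1$, and put $\sigma=\min(p,\gamma)$. Let $\mathcal H(s)$ consist of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$, the last one being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. Let $\cQ_0$ be the class of functions
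\[
q(x)=\sum_{l=1}^NG_l\Big(\sum_{u=1}^dq_{lu}(x_u)\Big),\qquad G_l\in\mathcal H(\gamma),\quad q_{lu}\in\mathcal H(p).
\]
Model \eqref{model} is the case $N=1$. For $\iota=1,2$, let $\cQ_\iota$ be the subclass in which $|q_{lu}'|\ge1/B$ on $[0,1]$ for all $l$ and all $u\le\iota$. No link is assumed to be monotone, and the links and components need not be identified. Define
\begin{gather*}
D_0=\max\Big\{\frac1p,\ \frac d{2\gamma},\ \frac{p+d-1}{p\gamma}\Big\},\qquad
D_1=\max\Big\{\frac1p,\ \frac{d+1}{2(p+\gamma-1)},\ \frac{p+d-1}{p\gamma}\Big\},\\
\bar D=\max\Big\{\frac1p,\ \frac d\gamma\Big\}.
\end{gather*}

\subsection{Estimating the conditional quantile}
Let $(\cQ,D)$ be one of $(\cQ_0,D_0)$, $(\cQ_1,D_1)$ and $(\cQ_0,\bar D)$. Put $J=\gamma+dp+2d+2$, choose an integer $K\ge J+1$, and set
\[
\epsilon=n^{-1/(2+D)},\qquad \tau=\epsilon^{1/K},\qquad e_n=\epsilon\tau^{-J},\qquad R=\lceil K(1+D)\rceil+2d+1 .
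\]
Note that $J$ does not depend on $K$. Let $\mathcal N\subset\cQ$ be a minimal $\epsilon$-net for $\|\cdot\|_{\cX}$. On a bounded interval, $\mathcal H(s)$ has metric entropy $O(\epsilon^{-1/s})$ (Kolmogorov and Tikhomirov, 1959). Since the links are Lipschitz, $\log\#\mathcal N=O(\epsilon^{-1/\sigma})$.

Consider the polynomial maps from $[0,1]^d$ to $\mathbb R^d$ with degree at most $R$ and coefficients in $\tau^R\mathbb Z\cap[-2,2]$. Let $\cS$ consist of those images $S$ of such maps that satisfy $S\subset\cX$ and $|S|\ge\tau^{2d+1}\epsilon^D$. Then $\log\#\cS=O(\log n)$. The estimator is
\begin{equation}\label{est}
\widehat q\in\arg\min_{\tilde q\in\mathcal N}\max_{S\in\cS}|T_n(\tilde q,S)|,\qquad
T_n(\tilde q,S)=\frac1{n|S|}\sum_{i=1}^n\mathbb I(X_i\in S)\big\{\mathbb I(Y_i\le\tilde q(X_i))-\alpha\big\}.
\end{equation}
It balances the signs of the residuals on every set in $\cS$. Residual criteria of this kind are well known for intervals; see Davies and Kovac (2001).

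\section{Convergence in the interior}\label{sec:int}
Let $U=Y-q(X)$. We use the following conditions.
\begin{enumerate}
\item[(B1)] The density of $X$ and the joint density $\pi$ of $(X,U)$ exist and are at most $B$. On $\cX\times[-1/B,1/B]$, $\pi$ is at least $1/B$ and has Lipschitz constant at most $B$.
\item[(B2)] For each $l\ge1$, the pair $(X_1,X_{1+l})$ has a density bounded by $B$.
\item[(B3)] $\beta_l\le Bl^{-r}$ for all $l\ge1$, where $r\ge(2+D)\sigma/(\sigma-1)$.
\end{enumerate}
When $\gamma=p>d+1$, (B3) allows any $r\ge9/2$. Upper bounds are always uniform over the processes that satisfy the stated conditions and have $q$ in the stated class.

The first lemma controls the noise. The second is deterministic and is the main step. Put $\mu_{\tilde q}(x)=\int_0^{\tilde q(x)-q(x)}\pi(x,y)\dd y$.

\begin{lemma}\label{noise}
Under (B1)--(B3), with probability tending to one,
\[
\big|T_n(\tilde q,S)-\langle\mu_{\tilde q}\rangle_S\big|\le\tau\|\tilde q-q\|_S+Ce_n\qquad\text{for all }\tilde q\in\mathcal N,\ S\in\cS .
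\]
\end{lemma}

\begin{lemma}\label{geom}
Let $F$ be the difference of two members of $\cQ$, and fix $0<a<1/2$. If $(\cQ,D)=(\cQ_\iota,D_\iota)$ with $\iota\in\{0,1\}$, then for large $n$ and all $x\in\cX_a$,
\begin{equation}\label{key}
|F(x)|\le C\max_{S\in\cS,\ S\subset\bB(x,C\tau)}\big\{|\langle F\rangle_S|+\tau\|F\|_S\big\}+Ce_n .
\end{equation}
If $(\cQ,D)=(\cQ_0,\bar D)$, then \eqref{key} holds for all $x\in\cX$.
\end{lemma}

\begin{theorem}\label{upper}
Let $(\cQ,D)=(\cQ_\iota,D_\iota)$ with $\iota\in\{0,1\}$, and assume (B1)--(B3). Fix $0<a<1/2$ and $\eta>0$, and take $K\ge J/\eta$. Then, with probability tending to one,
\[
\|\widehat q-q\|_{\cX_a}\le n^{-1/(2+D_\iota)+\eta}.
\]
\end{theorem}

For lower bounds we assume throughout that $B$ exceeds a constant depending on $d,p,\gamma$ and $\alpha$. We use i.i.d.\ data with $X$ uniform and $U$ independent of $X$ and normal, with unit variance and $\alpha$th quantile zero. These laws $\mathbb P_q$ satisfy (B1)--(B3).

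\begin{theorem}\label{lower}
Fix $x^*\in(0,1)^d$. There is $c>0$ such that
\begin{equation}\label{low}
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{q\in\cQ}\ \mathbb P_q\big\{|\widehat\theta-q(x^*)|\ge cn^{-1/(2+D')}\big\}\ge\frac14,
\end{equation}
the infimum being over all estimators, in each of the following cases.
\begin{enumerate}
\item[i)] $\cQ$ is $\cQ_0$ or $\cQ_1$, and $D'=1/p$ or $D'=(d+1)/\{2(p+\gamma-1)\}$.
\item[ii)] $\cQ$ is $\cQ_0$ or $\cQ_1$, and $D'=(p+k)/(p\gamma)$ for an integer $1\le k\le d-1$ with $2^{k-1}\le N$.
\item[iii)] $\cQ=\cQ_0$ and $D'=d/\{\gamma\min(p,2)\}$.
\item[iv)] $\cQ$ is $\cQ_0$ or $\cQ_1$, $d\ge3$, $p=2$ and $D'=7/(4\gamma)$.
\end{enumerate}
\end{theorem}

We call $\theta$ the \emph{minimax exponent} if the rate $n^{-\theta+\eta}$ is attainable for every $\eta>0$, while no rate faster than $n^{-\theta}$ is.

\begin{corollary}\label{exact}
Assume (B1)--(B3). Consider estimation either at a fixed interior point or uniformly on $\cX_a$.
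\begin{enumerate}
\item[i)] The minimax exponent over $\cQ_0$ is $1/(2+D_0)$ in each of these cases: $d=2$; $d\ge3$ and $p\ge2+2/(d-2)$; $\gamma\ge p+d-1$; $N\ge2^{d-2}$.
\item[ii)] The minimax exponent over $\cQ_1$ is $1/(2+D_1)$ if $N\ge2^{d-2}$, and also if the maximum defining $D_1$ is attained by one of its first two entries.
\end{enumerate}
\end{corollary}

\begin{remark}
For $d=2$, the one-dimensional exponent $p/(2p+1)$ holds over $\cQ_0$ if and only if $\gamma\ge p+1$. For smaller $\gamma$ the lower bound noted by Horowitz and Mammen (2007) has the correct exponent. For $d\ge3$ and $p\ge2+2/(d-2)$, the one-dimensional exponent holds if and only if $\gamma\ge dp/2$. In this second case the lower bounds use only links with $G'\ge1/2$ on the range of the index. Assuming an increasing link thus does not improve the exponent.
\end{remark}

\begin{remark}\label{rem:gap}
For $\cQ_0$ our bounds fail to match when $d\ge3$, $N<2^{d-2}$, $p<2+2/(d-2)$ and $\gamma<p+d-1$ all hold. For model \eqref{model} with integer $\gamma=p$, this concerns $p=2$, $d\ge3$, and $p=d=3$. For $\gamma=p=2$ we obtain $d/2\le d^*\le(d+1)/2$. Some restriction on $p$ is needed for $d^*=d/2$, because Theorem \ref{lower} iv) gives $d^*\ge7/4$ when $d=3$ and $\gamma=p=2$.
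\end{remark}

The method also extends the result of Juditsky, Lepski and Tsybakov (2009) beyond smoothness two, at the level of exponents. The entry $d/(2\gamma)$ below does not occur in their rates.

\begin{corollary}\label{comp}
Suppose that $q=G\circ f$ is observed on $\cX$ in Gaussian white noise of level $n^{-1/2}$. Let $G\in\mathcal H(\gamma)$, and let $f$ lie in the $d$-variate analogue of $\mathcal H(p)$. For all $p,\gamma>1$, the minimax exponent at an interior point, and uniformly on $\cX_a$, is $1/(2+D)$ with $D=\max\{d/p,\ d/(2\gamma),\ (p+d-1)/(p\gamma)\}$.
\end{corollary}

\section{Uniform convergence up to the boundary}\label{sec:bd}
\begin{theorem}\label{closed}
Let $(\cQ,D)=(\cQ_0,\bar D)$ and assume (B1)--(B3). For all $d\ge2$, $N\ge1$ and $p,\gamma>1$, the minimax exponent for the loss $\|\cdot\|_{\cX}$ is $1/(2+\bar D)$. If $K\ge J/\eta$, the estimator \eqref{est} attains the rate $n^{-1/(2+\bar D)+\eta}$.
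\end{theorem}

\section{Convergence with two monotone components}\label{sec:two}
By Theorem \ref{lower} i), the exponents attainable over $\cQ_1$ tend to zero as $d\to\infty$, whatever the values of $p$ and $\gamma$. A second monotone component changes this. Let $N=1$ and $r>1$, and put $\epsilon_*=n^{-(1-1/r)\sigma/(2\sigma+1)}$. Let $\check q$ minimize $\sum_i\varrho_\alpha(Y_i-\tilde q(X_i))$ over a minimal $\epsilon_*$-net contained in $\cQ_2$, where $\varrho_\alpha(y)=y\{\alpha-\mathbb I(y\le0)\}$.

\begin{theorem}\label{two}
Let $N=1$ and $q\in\cQ_2$. Assume (B1) and $\beta_l\le Bl^{-r}$ for some $r>1$. For fixed $0<a<1/2$, with probability tending to one,
\[
\|\check q-q\|_{\cX_a}\le C\epsilon_*^{2\sigma/(2\sigma+3)} .
\]
The exponent of $n$ in this bound does not depend on $d$.
\end{theorem}

\begin{remark}
We do not claim that this exponent is optimal. The theorem explains the role of the conditions $q_1'\ne0$ and $q_2'\ne0$ of Cheng and De Gooijer (2023). If the link is only assumed to be smooth, both together give an exponent for $q$ that is free of $d$, and neither does so alone.
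\end{remark}

\section{Concluding Remarks}\label{sec:con}
The generalized additive model removes the curse of dimensionality for integrated loss, but at a point it only reduces it. We have measured this reduction exactly, at the level of exponents, in the cases of Corollary \ref{exact} and Theorem \ref{closed}. The logarithmic factors, the range in Remark \ref{rem:gap}, the remaining cases for $\cQ_1$ and the exact exponent for $\cQ_2$ are not determined. Our estimators search over nets, so they are benchmarks and not practical algorithms.

\appendix
\section{Preliminary Lemmas}
In the appendices $\tau$ is sufficiently small. The constants in $O(\cdot)$, $c$ and $C$ do not depend on $\tau$ or on the particular functions. They may depend on fixed parameters such as $K$ and $R$, on the order of a derivative, and on the constants in the hypotheses. We write $h=O_\infty(s)$ if $h$ is smooth and $\nabla^mh=O(s)$ for every $m\ge0$.

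We use maps $g=\id+O_\infty(\tau)$ on a ball of fixed radius. Their compositions and inverses have the same form, on a ball whose radius is smaller by $O(\tau)$. Only $O(1)$ such operations occur, so we do not record this loss. Put $T_gA=A\circ g$. A function $A$ is called \emph{$g$-flat} if it has Lipschitz constant $O(\tau^{-R})$ and $(I-T_g)^RA=O(\tau^R)$ uniformly. If $A$ is $g$-flat and $\omega=\id+O_\infty(\tau)$, then $A\circ\omega$ is $\omega^{-1}g\omega$-flat.

\begin{lemma}\label{pet}
For every $\ell\ge1$ there is a finite list of words $\omega$ in $\ell$ letters and their inverses, with integers $c_\omega$, that depends only on $\ell$ and $R$ and has the following properties.
\begin{enumerate}
\item[i)] In each word, the exponents of some letter have a positive sum.
\item[ii)] Substitute any maps $g_1,\dots,g_\ell=\id+O_\infty(\tau)$ for the letters, and let $\Delta=I+\sum_\omega c_\omega T_\omega$. Then $\Delta A=O(\tau^R)$ uniformly whenever $A$ is $g_i$-flat for some $i$.
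\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for $g=\id+O_\infty(\tau)$ and $k\ge1$,
\begin{equation}\label{comm}
\tilde g=g+O_\infty(\tau^k)\quad\text{implies}\quad g^{\mp1}\tilde gg^{\pm1}=\tilde g+O_\infty(\tau^{k+1}).
\end{equation}
Write $g=\id+\xi$ and $h=g^{-1}\tilde g=\id+\zeta$, so that $\zeta=O_\infty(\tau^k)$. Then
\[
g^{-1}\tilde gg-\tilde g=h\circ g-g\circ h=(\zeta\circ g-\zeta)-(\xi\circ h-\xi).
\]
Both terms are $O_\infty(\tau^{k+1})$ by the integral form of the mean value theorem. For the other choice of signs, apply this result with $g\tilde gg^{-1}=g+O_\infty(\tau^k)$ in place of $\tilde g$.

We construct $\Delta$ as a product of factors $(I-T_h)^R$, where each $h$ is a conjugate of a letter by a word. When such a product is expanded, every term other than $I$ comes from a nonempty product of conjugates of letters. This gives i).

We prove ii) under the extra hypothesis that $g_i-g_1=O_\infty(\tau^k)$ for all $i$. We use downward induction on $k=2R,\dots,1$, for all $\ell$ at once. The words will depend only on $\ell$, $k$ and $R$. For $k=1$ the extra hypothesis always holds, so this proves the lemma.

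If $k=2R$, the Lipschitz bound shows that every $g_i$-flat function is $g_1$-flat. We take $\Delta=(I-T_{g_1})^R$.

Suppose that the claim holds for $k+1$, and that $g_i-g_1=O_\infty(\tau^k)$ for all $i$. Repeated use of \eqref{comm} gives $\omega^{-1}g_i\omega=g_i+O_\infty(\tau^{k+1})$ for every fixed word $\omega$. Put $\Delta_0=I$. Assume that $\Delta_{i-1}=\sum_\omega b_\omega T_\omega$ sends every $g_j$-flat function with $j<i$ to $O(\tau^R)$. If $A$ is $g_i$-flat, then $\Delta_{i-1}A$ is a combination of the functions $A\circ\omega$, which are $\omega^{-1}g_i\omega$-flat. These finitely many conjugates differ from each other by $O_\infty(\tau^{k+1})$. The claim for $k+1$, applied to them, gives a product $\Delta'$ of the required form with $\Delta'\Delta_{i-1}A=O(\tau^R)$. Since $\Delta'$ is bounded in the sup-norm, $\Delta_i=\Delta'\Delta_{i-1}$ works for all $j\le i$. Take $\Delta=\Delta_\ell$.
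\end{proof}

\begin{lemma}\label{bern}
Let $\mathcal Z$ be a finite set of uniformly bounded functions of $(X,Y)$, let $b\le n$ be a positive integer, and let $z\ge1$. Suppose that, for $Z\in\mathcal Z$, a sum of $m\le b$ consecutive values $Z_i=Z(X_i,Y_i)$ has variance at most $m\varsigma_Z^2$. Then, with probability at least $1-\lceil n/b\rceil\beta_b-4\#\mathcal Z\,e^{-z}$,
\[
\Big|\frac1n\sum_{i=1}^nZ_i-\mathbb EZ\Big|\le C\Big(\varsigma_Z\sqrt{\frac zn}+\frac{bz}n\Big)\qquad\text{for all }Z\in\mathcal Z .
\]
One may always take $\varsigma_Z^2=b\,\mathbb EZ^2$.
\end{lemma}

\begin{proof}
Cut the sample into consecutive blocks of length $b$, the last possibly shorter. By the coupling lemma of Berbee (1979), the odd blocks can be replaced by independent blocks with the same laws, each replacement failing with probability at most $\beta_b$. The same holds for the even blocks. Apply Bernstein's inequality to the two sums and take a union bound. The last assertion is the Cauchy--Schwarz inequality.
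\end{proof}

\section{Representation by Local Averages}
Let $\Omega\subset\mathbb R^d$ be a ball of fixed radius and let $v>0$. A smooth function $A$ on $\Omega$ is a \emph{$v$-atom} if it has a scale function $\rho>0$ with the following properties. The function $\rho$ is $O(1)$ and has Lipschitz constant $O(1)$ on $\Omega$. For every $x\in\Omega$ there are a $d\times d$ matrix $M$ and a smooth matrix function $Q$ on $\Omega\cap\bB(x,c\rho(x))$ such that, on this set,
\begin{gather}
Q(x)=I,\qquad\nabla^mQ=O(\rho(x)^{-m})\ \ (m\ge0),\qquad\|M\|=O(\rho(x)),\qquad|\det M|\ge cv,\label{at1}\\
V_t^mA=O(1)\qquad(m\ge1,\ t\in[0,1]^d).\label{at2}
\end{gather}
Here $V_t$ is differentiation along the vector field $y\mapsto Q(y)Mt$. Informally, every point lies in a curved box of volume at least $cv$ on which $A$ is smooth at unit scale.

If $A$ is a $v$-atom and $g=\id+O_\infty(\tau)$, then $A\circ g$ is a $v$-atom on a slightly smaller ball. To see this, let $Q$ and $M$ belong to the point $g(x)$. Use the scale function $\rho\circ g$, the matrix $g'(x)^{-1}M$ and the matrix function $g'(y)^{-1}Q(g(y))g'(x)$. The new vector fields are the pull-backs of the old ones, so \eqref{at2} is preserved.

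A \emph{$v$-patch} at $x$ is a smooth map $\Psi:[0,1]^d\to\mathbb R^d$ such that, for some constant matrix $L$,
\begin{equation}\label{patch}
\Psi-x=O(\tau),\quad\nabla^m\Psi=O(\tau^m)\ \ (m\ge1),\quad\Psi'=(I+O(\tau))L,\quad|\det L|\ge c\tau^{2d}v .
\end{equation}
By the chain rule, $g\circ\Psi$ is again a $v$-patch at $x$ when $g=\id+O_\infty(\tau)$. Let $[F]_v$ be the supremum of $|\int F(\Psi(t))\dd t|$ over the $v$-patches at the centre of $\Omega$, or zero if there are none. In an upper bound, $[F]_v$ refers to a suitable choice of the constants in \eqref{patch}, independent of $\tau$ and $F$.

\begin{theorem}\label{rep}
Let $v\ge\tau^R$, and let $F$ be a sum of $O(1)$ $v$-atoms on a ball with centre $x$. Then $|F(x)|\le C[F]_v+C\tau^R$.
\end{theorem}

\begin{proof}
Take $x=0$. We prove the assertion for $v\ge\tau^k$ by induction on $k=-1,0,\dots,R$, for every bound on the number of atoms and every choice of their constants. If $k=-1$ there are no atoms, because $\|M\|=O(1)$. Then $F=0$.

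Let $k\ge0$. By \eqref{at2} with $m=1$, each atom has gradient $O(\|M^{-1}\|)=O(1/v)=O(\tau^{-R})$. Call an atom \emph{coarse} if $\rho(0)\ge\tau$, and \emph{fine} otherwise. Write $F=F_c+F_f$ accordingly.

Now replace every function $A$ by $A(\tau\,\cdot)$. This replaces $\rho$, $Q$, $M$ and $v$ by $\rho(\tau\,\cdot)/\tau$, $Q(\tau\,\cdot)$, $M/\tau$ and $v'=v\tau^{-d}\ge\tau^{k-1}$. If $\Psi$ is a $v'$-patch at $0$, then $\tau\Psi$ is a $v$-patch at $0$. It therefore suffices to prove the bound with $[F]_{v'}$ in the new coordinates. There the scale function of a fine atom is less than one at $0$, and hence $O(1)$ on the unit ball. So the fine atoms are $v'$-atoms on that ball.

Let $A_1,\dots,A_\ell$ be the coarse atoms. If there are none, the induction hypothesis applies directly. Otherwise let $Q_i$ and $M_i$ belong to $A_i$ and the point $0$. Then $Q_i=O_\infty(1)$ on $\bB(0,c)$ and $\|M_i\|=O(1/\tau)$. For $t_1,\dots,t_\ell\in[0,1]^d$, put $\xi_i=\tau^2M_it_i=O(\tau)$. Let $g_i$ be the time-one flow of the field $y\mapsto Q_i(y)\xi_i$. This flow is a smooth function of $(y,\xi_i)$ with bounded derivatives, and it is the identity when $\xi_i=0$. Hence $g_i=\id+O_\infty(\tau)$.

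Up to sign, $(I-T_{g_i})^RA_i$ is an average of $\tau^{2R}V_{t_i}^RA_i$ along a flow line. Thus $A_i$ is $g_i$-flat. Lemma \ref{pet} gives $\Delta F_c=O(\tau^R)$ on a fixed ball, uniformly in $t_1,\dots,t_\ell$. The function $\Delta F_f$ is a sum of $O(1)$ $v'$-atoms. By the induction hypothesis,
\begin{equation}\label{DF}
|\Delta F(0)|\le C[\Delta F_f]_{v'}+C\tau^R\le C[\Delta F]_{v'}+C\tau^R\le C[F]_{v'}+C\tau^R .
\end{equation}
The last step holds because $\omega\circ\Psi$ is a patch whenever $\Psi$ is.

Finally, integrate the identity
\[
F(0)=\Delta F(0)-\sum_\omega c_\omega F(\omega(0))
\]
over $t_1,\dots,t_\ell$. The words and their coefficients do not depend on these variables. Fix a word $\omega$, and choose a letter $i$ whose exponents have sum $\nu\ge1$. The point $\omega(0)$ is a smooth function of $(\xi_1,\dots,\xi_\ell)$ with bounded derivatives. At $\xi_1=\dots=\xi_\ell=0$ it vanishes, and its derivative in $\xi_i$ is $\nu Q_i(0)=\nu I$. For the values of $\xi_1,\dots,\xi_\ell$ that we use, this derivative is therefore $\nu I+O(\tau)$. With the other $t_j$ fixed, $t_i\mapsto\omega(0)$ is thus a $v'$-patch with $L=\nu\tau^2M_i$. By Fubini's theorem, the integral of $F(\omega(0))$ is at most $[F]_{v'}$ in absolute value. Together with \eqref{DF}, this completes the induction.
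\end{proof}

\begin{lemma}\label{dec}
Let $q\in\cQ_\iota$ with $\iota\in\{0,1\}$, and let $\Omega\subset\cX$. Up to a uniform error $O(\tau^{K-\gamma-dp})$, $q$ is a sum of $O(1)$ $v$-atoms on $\Omega$ with $v=\tau^{KD_\iota}$.
\end{lemma}

\begin{proof}
It is enough to treat one term $G(\sum_uq_u)$.

\emph{Step 1: decomposition.} Take a smooth kernel supported in $[-1,1]$ that reproduces polynomials of degree less than $\max(p,\gamma)$. Write $h^{[w]}$ for the convolution of $h$ with this kernel at bandwidth $w$. Then $h-h^{[w]}=O(w^s)$ for $h\in\mathcal H(s)$, $s\in\{p,\gamma\}$. For an integer $j\ge0$ and a vector $i\in\{0,1,\dots\}^d$ with sum $|i|$, put
\[
\delta=\tau^j,\qquad W=\delta^{1/p},\qquad w_u=W\tau^{i_u}.
\]
Let $H_0=G^{[1]}$ and $H_j=G^{[\tau^j]}-G^{[\tau^{j-1}]}$ for $j\ge1$, so that $G=\sum_jH_j$. For $j\ge1$, subtracting a Taylor polynomial from $G$ does not change $H_j$. It follows that, for all $j,m\ge0$,
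\begin{equation}\label{Hj}
H_j^{(m)}=O\big(\min\{1,\tau^{\gamma(j-1)}\}\,\delta^{-m}\big).
\end{equation}
Define
\[
A_{j,i}(y)=H_j\Big(\sum_uq_u^{[w_u]}(y_u)\Big).
\]
Let $A^*_{j,i}$ be the mixed backward difference of $A_{j,i}$ in all of $i_1,\dots,i_d$, terms with a negative index being zero. It is a mixed difference of $H_j$ with one increment for each $u$ such that $i_u>0$. That increment is $O(\delta\tau^{p(i_u-1)})$. By \eqref{Hj},
\[
A^*_{j,i}=O\big(\tau^{-\gamma-dp}\,\tau^{\gamma j+p|i|}\big).
\]
Telescoping gives $G(\sum_uq_u)=\sum_{j,i}A^*_{j,i}$. The terms with $\gamma j+p|i|>K$ add up to $O(\tau^{K-\gamma-dp})$. The others form a combination, with bounded coefficients, of the $O(1)$ functions $A_{j,i}$ with
\begin{equation}\label{kept}
\gamma j+p|i|\le K .
\end{equation}
We show that each such $A=A_{j,i}$ is an atom.

\emph{Step 2: vector fields.} Fix $x\in\Omega$. Let $P_u$ be the Taylor polynomial of $q_u$ at $x_u$ of degree $\lceil p\rceil-1$, and let $P(y)=\sum_uP_u(y_u)$. Within distance $2W$ of $x_u$ we have $q_u-P_u=O(\delta)$. Hence, on $\bB(x,W)$,
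\begin{equation}\label{loc}
A(y)=H_j\Big(P(y)+\sum_u\zeta_u(y_u)\Big),\qquad\zeta_u=(q_u-P_u)^{[w_u]},\qquad\zeta_u^{(m)}=O(\delta w_u^{-m}).
\end{equation}
By \eqref{Hj}, \eqref{loc} and the chain rule, \eqref{at2} will follow from
\begin{equation}\label{goal}
V_t^mP=O(\delta),\qquad V_t^my_u=O(w_u)\qquad(m\ge1,\ 1\le u\le d).
\end{equation}
Put $s_u=|q_u'(x_u)|$ and define
\begin{align*}
\Lambda&=\max\{\delta,\ \max_us_u\min(s_u,w_u)\},&\rho&=\min(W,\Lambda^{1/2})&&\text{if }p>2,\\
\Lambda&=\max\{\delta,\ \max_us_uw_u\},&\rho&=W&&\text{if }p\le2 .
\end{align*}
The map $s\mapsto\{s\min(s,w)\}^{1/2}$ has Lipschitz constant one, and $s_u$ is Lipschitz in $x$ if $p>2$. So $\rho$ is a Lipschitz function of $x$, bounded by one. Let $h_u=\min(w_u,\rho)$. In both cases $h_us_u\le\Lambda$. Moreover, either $P$ is affine or $\rho^2\le\Lambda$. Therefore, on $\bB(x,\rho)$,
\begin{equation}\label{hP}
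\nabla^m(h_u\partial_uP)=O(\Lambda\rho^{-m}),\qquad m\ge0 .
\end{equation}

If $\Lambda=\delta$, take $Q=I$ and $M=\mathrm{diag}(h_1,\dots,h_d)$. Then \eqref{hP} gives \eqref{goal}.

If $\Lambda>\delta$, let the maximum defining $\Lambda$ be attained at $u=k$. Then $\Lambda/s_k=h_k$, and either $P$ is affine or $s_k\ge\rho$. On $\bB(x,c\rho)$ we thus have
\begin{equation}\label{inv}
\nabla^m(1/\partial_kP)=O(s_k^{-1}\rho^{-m}),\qquad m\ge0 .
\end{equation}
With $\mathbf e_u$ the unit vectors, define the matrix $E(y)$ by
\[
E(y)\mathbf e_k=\frac{\delta}{\partial_kP(y)}\,\mathbf e_k,\qquad
E(y)\mathbf e_u=h_u\Big(\mathbf e_u-\frac{\partial_uP(y)}{\partial_kP(y)}\,\mathbf e_k\Big)\quad(u\ne k).
\]
Take $M=E(x)$ and
\[
Q(y)=E(y)M^{-1}=I+\frac{\mathbf e_k\{\nabla P(x)-\nabla P(y)\}^{\mathrm T}}{\partial_kP(y)} .
\]
If $P$ is affine, then $Q=I$. Otherwise \eqref{inv} and $s_k\ge\rho$ give $\nabla^mQ=O(\rho^{-m})$.

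We have $V_tP=\delta t_k$, and $V_ty_u=h_ut_u$ for $u\ne k$. By \eqref{hP} and \eqref{inv}, $\nabla^m(V_ty_k)=O(h_k\rho^{-m})$. In particular $\|M\|=O(\rho)$, and the coefficients of $V_t$ have $m$th derivatives $O(\rho^{1-m})$. So $V_t$ preserves the family of bounds $\nabla^m\phi=O(h_k\rho^{-m})$, $m\ge0$. This gives $V_t^my_k=O(h_k)$, and \eqref{goal} follows.

\emph{Step 3: volume.} Write $D=D_\iota$. In both cases of Step 2,
\[
|\det M|=\frac\delta\Lambda\prod_uh_u,\qquad h_u\ge\rho\tau^{i_u},\qquad\delta\le\Lambda=O(W).
\]
By \eqref{kept}, it suffices to prove that $|\det M|\ge c(\delta^\gamma\tau^{p|i|})^D$. Recall that $pD\ge1$.

If $\rho=W$, then $|\det M|\ge c\,\delta^{1+(d-1)/p}\tau^{|i|}$. This is enough, since $\gamma D\ge1+(d-1)/p$.

If $\rho<W$, then $p>2$, $\rho=\Lambda^{1/2}$ and $\delta\le\Lambda\le W^2$. Hence
\[
|\det M|\ge\delta\Lambda^{d/2-1}\tau^{|i|}\ge\delta^{d/2}\tau^{|i|},
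\]
which is enough for $\iota=0$. For $\iota=1$ we have $s_1\ge1/B$, so that $\Lambda\ge cw_1$ and $h_1\ge cw_1$. Then
\[
|\det M|\ge c\,\delta w_1\Lambda^{(d-3)/2}\tau^{|i|-i_1},
\]
whereas
\[
(\delta^\gamma\tau^{p|i|})^D\le(\delta^{\gamma-1}w_1^p)^D\tau^{|i|-i_1}\le C\delta^{(\gamma-1)D}w_1\Lambda^{pD-1}\tau^{|i|-i_1}.
\]
It remains to check that $\delta\Lambda^{(d-1)/2}\ge(\delta^{\gamma-1}\Lambda^p)^D$. The logarithms of both sides are affine in $\log\Lambda$, so we need only check the endpoints. At $\Lambda=\delta$ the inequality follows from $(p+\gamma-1)D\ge(d+1)/2$. At $\Lambda=W^2$ it follows from $(\gamma+1)D\ge1+(d-1)/p$.
\end{proof}

\section{Proofs of Theorems}
\subsection*{Proof of Theorem \ref{upper}}
Work on the event of Lemma \ref{noise} and put $F=\widehat q-q$. Some $q^*\in\mathcal N$ is within $\epsilon$ of $q$, and for it $\max_S|T_n(q^*,S)|\le Ce_n$. By \eqref{est} the same bound holds for $\widehat q$. Hence
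\begin{equation}\label{muF}
|\langle\mu_{\widehat q}\rangle_S|\le\tau\|F\|_S+Ce_n\qquad(S\in\cS).
\end{equation}

We first show that $\|F\|_{\cX}=O(\tau)$. The function $F$ is bounded and Lipschitz, and $\cS$ contains a cube with side of order $\tau$ within distance $O(\tau)$ of a maximizer of $|F|$. If $\|F\|_{\cX}$ exceeds a large multiple of $\tau$, then on this cube $F$ has constant sign and $|F|\ge\|F\|_{\cX}/2$. By (B1) and \eqref{muF}, $c\|F\|_{\cX}\le\tau\|F\|_{\cX}+Ce_n$. Since $e_n\le\tau$, the claim follows.

By (B1), we now have $\mu_{\widehat q}(y)=\{\pi(x,0)+O(\tau)\}F(y)$ for $y\in\cX\cap\bB(x,C\tau)$. So \eqref{muF} gives $|\langle F\rangle_S|\le C\tau\|F\|_S+Ce_n$ for every set $S$ in \eqref{key}. Lemma \ref{geom} yields
\begin{equation}\label{iter}
|F(x)|\le C\tau\|F\|_{\cX\cap\bB(x,C\tau)}+Ce_n\qquad(x\in\cX_{a/2}).
\end{equation}
Start from $x\in\cX_a$ and apply \eqref{iter} $K$ times. The points visited stay in $\cX_{a/2}$, and $\tau^K\le e_n$. Therefore
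\[
\|F\|_{\cX_a}\le Ce_n=Cn^{-(1-J/K)/(2+D)},
\]
which is at most $n^{-1/(2+D)+\eta}$ for large $n$. \qed

\subsection*{Proof of Theorem \ref{lower}}
Suppose that for every small $s>0$ the class contains $q$ and $\tilde q$ with
\[
|q(x^*)-\tilde q(x^*)|\ge cs,\qquad\|q-\tilde q\|_2^2\le Cs^{2+D'}.
\]
The Kullback--Leibler divergence between the two samples is $n\|q-\tilde q\|_2^2/2$. If $s$ is a small multiple of $n^{-1/(2+D')}$, Pinsker's inequality bounds their total variation distance by $1/2$. Every test then errs with probability at least $1/4$ under one of the two laws, which gives \eqref{low}.

We construct such pairs. Let $y=x-x^*$. Let $\varphi$ be smooth and supported in $(-1,1)$, with $0\le\varphi\le\varphi(0)=1$, and let $\delta$ be small. Unbounded functions are cut off smoothly outside the range in which they are used. Unused terms in the sum over $l$ have link zero.

\emph{i)} For $D'=1/p$, compare $y_1$ with $y_1+\delta^p\varphi(y_1/\delta)$, and take $s=\delta^p$. The first component stays strictly monotone because $p>1$. For the second value of $D'$, compare $G\circ f$ with $G\circ\tilde f$, where
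\[
G(t)=\delta^{\gamma-1}t\,\varphi(t/\delta),\qquad f=y_1+\sum_{u\ge2}y_u^2,\qquad\tilde f=f+\delta^p\varphi(y_1/\delta).
\]
With $s=\delta^{p+\gamma-1}$, the difference is $O(s)$, and its absolute value at $y=0$ is $s\varphi(\delta^{p-1})$. It vanishes unless $|y_1|\le\delta$ and $|f|\le2\delta$. This set has volume $O(\delta^{(d+1)/2})$.

\emph{ii)} For $k=1$ the construction is that of Juditsky, Lepski and Tsybakov (2009). Let $G(t)=\delta^\gamma\varphi(t/\delta)$ and $s=\delta^\gamma$. For $\mathcal I\subset\{2,\dots,k+1\}$ consider
\[
G\Big(y_1+\sum_{u\in\mathcal I}\delta\varphi(y_u/\delta^{1/p})\Big).
\]
Let $q$ be the sum of these functions over the $2^{k-1}$ sets of even size, and $\tilde q$ the sum over those of odd size. Then $q-\tilde q$ is $O(s)$ and equals $s$ at $y=0$. Being a mixed difference, it vanishes unless $|y_u|\le\delta^{1/p}$ for all $2\le u\le k+1$. It also vanishes unless $|y_1|\le(k+1)\delta$. Its support therefore has volume $O(\delta^{1+k/p})$.

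\emph{iii)} Use the index $\sum_u|y_u|^{\min(p,2)}$ with the two links $t$ and $t+\delta^\gamma\varphi(t/\delta)$. Here $s=\delta^\gamma$, and the difference is supported on a set of volume $O(\delta^{d/\min(p,2)})$.

\emph{iv)} Let $G$ and $s$ be as in ii). Put $w=\delta^{1/2}$ and $\psi(t)=\delta\varphi(t/w)$. Compare $G\circ f$ with $G\circ\tilde f$, where
\[
f=y_1-(y_2+w)+w\varphi(y_3/w^{1/2}),\qquad\tilde f=f+\psi(y_1)-\psi(y_2+w).
\]
The difference is $O(s)$ and equals $s$ at $y=0$. It vanishes unless $|f|\le2\delta$ and $y_1=O(w)$. If in addition $|y_3|\ge w^{1/2}$, then $|\tilde f-f|\le|f|\sup|\psi'|=O(w\delta)$, so the difference is $O(sw)$. Its squared $L_2$ norm is therefore $O(s^2\delta w^{3/2}+s^2\delta w^3)=O(s^2\delta^{7/4})$. \qed

\subsection*{Proof of Theorem \ref{closed}}
By the last part of Lemma \ref{geom}, \eqref{iter} holds on all of $\cX$. The proof of Theorem \ref{upper} then gives the upper bound. The lower bound with $D'=1/p$ is in Theorem \ref{lower}. For $D'=d/\gamma$, take $x^*=0$ and the index $\sum_ux_u$, with the two links of part iii) above. The difference is $\delta^\gamma$ at $x^*$ and is supported on a set of volume $O(\delta^d)$. \qed

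\subsection*{Proof of Theorem \ref{two}}
We first bound the $L_2$ error. For $\tilde q$ in the net, let $Z=\varrho_\alpha(Y-\tilde q(X))-\varrho_\alpha(U)$. Then $|Z|\le|\tilde q(X)-q(X)|$, and by (B1)
\[
\mathbb EZ=\int_{\cX}\int_0^{\tilde q(x)-q(x)}\int_0^t\pi(x,y)\dd y\dd t\dd x\asymp\|\tilde q-q\|_2^2 .
\]
Apply Lemma \ref{bern} with $b=\lceil n^{1/r}\rceil$ and $z=C\epsilon_*^{-1/\sigma}$, so that $bz/n=O(\epsilon_*^2)$. With probability tending to one, every empirical mean of $Z$ is within $C\epsilon_*\|\tilde q-q\|_2+C\epsilon_*^2$ of its expectation. Comparing $\check q$ with a net element within $\epsilon_*$ of $q$ gives $\|F\|_2\le C\epsilon_*$, where $F=\check q-q$.

Next we reduce the problem to three dimensions. Let $\check q_u$ be the components of $\check q$. Take a point $y$, two distinct indices $u,u'\ge3$, and numbers $z_u,z_{u'}$ close to $y_u,y_{u'}$. Since $q_1$ and $\check q_2$ have derivatives bounded away from zero, there are $y_1'$ and $y_2'$ with
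\[
q_1(y_1')+q_u(z_u)=q_1(y_1)+q_u(y_u),\qquad\check q_2(y_2')+\check q_{u'}(z_{u'})=\check q_2(y_2)+\check q_{u'}(y_{u'}).
\]
They satisfy $|y_1'-y_1|\le B^2|z_u-y_u|$ and $|y_2'-y_2|\le B^2|z_{u'}-y_{u'}|$. Let $y^{(1)}$ be $y$ with $(y_1,y_u)$ replaced by $(y_1',z_u)$. Let $y^{(2)}$ be $y$ with $(y_2,y_{u'})$ replaced by $(y_2',z_{u'})$, and let $y^{(3)}$ have both replacements. The first replacement never changes $q$, and the second never changes $\check q$. Hence
\begin{equation}\label{rect}
F(y)=F(y^{(1)})+F(y^{(2)})-F(y^{(3)}).
\end{equation}

Let $d\ge3$ and $x\in\cX_a$. Let $z=(z_3,\dots,z_d)$ satisfy $|z_u-x_u|\le a/(2dB^2)$ for all $u\ge3$. Apply \eqref{rect} repeatedly, starting from $x$, until at most one of the coordinates $3,\dots,d$ has not been replaced. All points stay in $\cX_{a/2}$. Let $F_{u,z}$ be $F$ as a function of $(y_1,y_2,y_u)$, the other coordinates being those of $z$. We obtain
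\[
|F(x)|\le3^d\sum_{u\ge3}\ \sup_{[a/2,1-a/2]^3}|F_{u,z}| .
\]
The functions $F_{u,z}$ have bounded H\"older norms of order $\sigma$. Smooth them with a higher-order kernel at a small bandwidth $h$ and use the Cauchy--Schwarz inequality. This bounds each supremum by $Ch^\sigma+Ch^{-3/2}\|F_{u,z}\|_2$. Averaging over $z$ gives
\[
|F(x)|\le Ch^\sigma+Ch^{-3/2}\|F\|_2 .
\]
For $d=2$ this bound follows by smoothing $F$ itself. Take $h=\epsilon_*^{2/(2\sigma+3)}$. \qed

\section{Proofs of the Lemmas and Corollaries of Section \ref{sec:int}}
\subsection*{Proof of Lemma \ref{noise}}
Take $b=\lceil\epsilon^{-1+1/\sigma}\rceil$. By (B3), $b^r\ge n$, so $\lceil n/b\rceil\beta_b\to0$. Every $S\in\cS$ satisfies $n|S|\ge\tau^{2d+1}\epsilon^{-2}$. The summand in $T_n$ is $Z+Z'$, where
\[
Z=\mathbb I(X\in S)\{\mathbb I(U\le0)-\alpha\},\qquad Z'=\mathbb I(X\in S)\{\mathbb I(Y\le\tilde q(X))-\mathbb I(U\le0)\}.
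\]
We have $\mathbb EZ=0$ and $\mathbb EZ'=\int_S\mu_{\tilde q}$.

By (B1), $\mathbb EZ^2\le B|S|$. By (B2) and (B3),
\[
|\mathbb EZ_1Z_{1+l}|\le C\min(|S|^2,l^{-r})\le C|S|\,l^{-r/2}.
\]
Since $r>2$, we may take $\varsigma_Z^2=C|S|$. Lemma \ref{bern} with $z=C\log n$ bounds the contribution of $Z$ to $T_n$ by
\[
C\Big(\frac{\log n}{n|S|}\Big)^{1/2}+C\,\frac{b\log n}{n|S|}=O(e_n).
\]

For $Z'$, take $\varsigma_{Z'}^2=bB|S|\,\|\tilde q-q\|_S$ and $z=C\epsilon^{-1/\sigma}$. Then $\lambda=bz/(n|S|)=O(\epsilon\tau^{-2d-1})$. The centred contribution of $Z'$ is at most
\[
C(\lambda\|\tilde q-q\|_S)^{1/2}+C\lambda\le\tau\|\tilde q-q\|_S+C\lambda/\tau,
\]
and $\lambda/\tau=O(e_n)$. \qed

\subsection*{Proof of Lemma \ref{geom}}
Let $x\in\cX_a$ and $v=\epsilon^D=\tau^{KD}$, so that $v\ge\tau^R$. Apply Lemma \ref{dec} on $\bB(x,a)$ to both members of the difference $F$, and then apply Theorem \ref{rep}. This gives
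\begin{equation}\label{Fv}
|F(x)|\le C[F]_v+Ce_n .
\end{equation}

It remains to pass from patches to sets in $\cS$. Let $\Psi$ be a $v$-patch at $x$. Form its Taylor polynomial of degree $R$ at $0$, and round the coefficients to $\tau^R\mathbb Z$. By \eqref{patch}, the resulting map $\Phi$ satisfies $\Phi-\Psi=O(\tau^R)$ and $\Phi'-\Psi'=O(\tau^R)$. Since $\|L^{-1}\|=O(\tau^{-2d-KD})$, we still have $\Phi'=(I+O(\tau))L$. Integration along segments gives $\Phi(t)-\Phi(t')=(I+O(\tau))L(t-t')$, so $\Phi$ is injective. Its Jacobian determinant is $(1+O(\tau))\det L$. Hence its image $S$ belongs to $\cS$ and lies in $\bB(x,C\tau)$. As $F$ is Lipschitz, a change of variables gives
\[
\int F(\Psi(t))\dd t=\langle F\rangle_S+O(\tau\|F\|_S)+O(\tau^R).
\]
This proves \eqref{key}.

Now let $(\cQ,D)=(\cQ_0,\bar D)$ and $x\in\cX$. At a cost of $O(\epsilon)$ we may assume that $x\in\cX_\epsilon$. By Step 1 of Lemma \ref{dec}, $F$ is within $O(e_n)$ of a bounded combination of $\ell=O(1)$ functions $A_1,\dots,A_\ell$ of the form $A_{j,i}$. To $A_k=A_{j,i}$ attach the diagonal matrix $M_k$ with entries $\pm\min(w_u,\delta)$. The sign is positive if $x_u\le1/2$ and negative otherwise. Then $|\det M_k|\ge\delta^d\tau^{|i|}\ge v$ by \eqref{kept}. The constant vector fields $M_kt$ satisfy \eqref{goal}, and hence \eqref{at2}, at every point.

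Let $g_k$ be translation by $\tau M_kt_k$, where $t_k\in[0,1]^d$. Translations commute, so
\[
\prod_{k=1}^\ell(I-T_{g_k})^RF(x)=O(e_n).
\]
Expand the product and integrate over $t_1,\dots,t_\ell$. This gives \eqref{Fv} with affine patches whose images lie in $\cX_\epsilon$. Rounding moves these images by $O(\tau^R)=o(\epsilon)$, so they stay in $\cX$. The argument above then gives \eqref{key}. \qed

\subsection*{Proof of Corollary \ref{exact}}
Theorem \ref{upper} gives the upper bounds. Theorem \ref{lower} i) and iii) give the lower bounds for the first two entries of $D_0$ and $D_1$. Part ii) with $k=d-1$ gives the third entry when $N\ge2^{d-2}$, which always holds for $d=2$. Finally, the third entry is at most $1/p$ if $\gamma\ge p+d-1$. It is at most $d/(2\gamma)$ if $d\ge3$ and $p\ge2+2/(d-2)$. \qed

\subsection*{Proof of Corollary \ref{comp}}
In Step 1 of Lemma \ref{dec}, smooth $f$ in all coordinates at one bandwidth $w=W\tau^i$, where $i\ge0$ is an integer. The terms retained are those with $\gamma j+pi\le K$. In Step 2, let $P$ be the Taylor polynomial of $f$, and put $s_u=|\partial_uf(x)|$ and $w_u=w$. The smoothed remainder has $m$th derivatives $O(\delta w^{-m})$, and that step does not use the additivity of $P$. Step 3 gives
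\[
|\det M|\ge c\,\delta^{\max\{d/2,\,1+(d-1)/p\}}\tau^{di}\ge c\tau^{KD}.
\]
So \eqref{key} holds in the interior for differences of two composite functions.

Define $\widehat q$ by \eqref{est}, with $T_n(\tilde q,S)$ replaced by $\langle\tilde q\rangle_S$ minus the observed average over $S$. With probability tending to one, the noise in all these averages is $O(e_n)$. Then $|\langle\widehat q-q\rangle_S|\le Ce_n$ for all $S\in\cS$. This gives \eqref{iter}, and hence the upper bound.

For the lower bounds use the two-point argument of Theorem \ref{lower}, in which the divergence is the same. The entry $d/p$ comes from comparing $0$ with $\delta^p\prod_u\varphi(y_u/\delta)$. The entry $d/(2\gamma)$ comes from part iii). For the last entry, take $G$ as in part ii) and compare $G(y_1)$ with $G(y_1+\delta\prod_{u\ge2}\varphi(y_u/\delta^{1/p}))$. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

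Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 285--314.

Berbee, H.C.P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.

Bergelson, V. (1987). Weakly mixing PET. \emph{Ergodic Theory Dynam. Systems} 7, 337--349.

Cheng, Y. and De Gooijer, J.G. (2023). Estimating generalized additive conditional quantiles for absolutely regular processes. arXiv preprint.

Davies, P.L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.

Fefferman, C. and Phong, D.H. (1978). On positivity of pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA} 75, 4673--4674.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. \emph{Probab. Theory Related Fields} 143, 41--71.

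Horowitz, J.L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. \emph{Econometrica} 69, 499--513.

Horowitz, J.L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann. Statist.} 35, 2589--2619.

Horowitz, J.L. and Mammen, E. (2011). Oracle-efficient nonparametric estimation of an additive model with an unknown link function. \emph{Econometric Theory} 27, 582--608.

Juditsky, A.B., Lepski, O.V. and Tsybakov, A.B. (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 1360--1404.

Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.

Leibman, A. (1998). Multiple recurrence theorem for measure preserving actions of a nilpotent group. \emph{Geom. Funct. Anal.} 8, 853--931.

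Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl. Akad. Nauk SSSR} 148, 1042--1045.

\endgroup
\end{document}
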